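\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\C}{\mathbb{C}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\Cw}{\mathsf{Cw}}
\newcommand{\Cm}{\mathsf{Cw}_{\max}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\adj}{\operatorname{adj}}

\begin{document}

\title{\bf On the stability of computing eigenvalues\\ from the characteristic polynomial}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{quote}{\small
{\bf Abstract.}\quad
Consider an $n\times n$ real or complex random matrix with independent centered entries of unit variance, under a bounded density and an eighth moment assumption. We prove that, with high probability, Hessenberg reduction followed by La Budde's recurrence computes every coefficient of its characteristic polynomial with a loss of only $O(\log n)$ digits, in the standard floating point model. The zeros of the computed polynomial approximate all the eigenvalues with a loss of the same order. For an arbitrary matrix perturbed by such noise we determine the componentwise condition number of each zero up to a factor polynomial in the dimension and the norm. We also show that the largest of these numbers is exponential in $n$ whenever the spectrum has a limit distribution that is not rotation invariant.
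}\end{quote}

\noindent{\bf AMS subject classifications:} 65F15, 65F35, 65G50, 60B20

\smallskip
\noindent{\bf Key words:} eigenvalues, characteristic polynomial, componentwise condition, rounding errors, random matrices

\section{Introduction}\label{sec:intro}

One of the first things a student of numerical linear algebra learns is that eigenvalues must not be computed as zeros of the characteristic polynomial~\cite[p.~190]{TB}, \cite{Wilk84}. In 1956 the matter was still undecided. Presenting a method that he credited to La Budde, Givens wrote (we quote from~\cite[\S3]{RI}):
\begin{quote}{\small
[\dots] one may hope that the proposed method of getting the characteristic equation will often yield accurate results. It is, however, probable that cancellations of large numbers will sometimes occur in the floating point additions and will thus lead to excessive errors.
}\end{quote}
Wilkinson's examples turned opinion against the whole approach. Examples do not tell, however, what happens for a typical matrix.

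That question was taken up by B\"urgisser, Cucker and Rocha Cardozo~\cite{BCR}. They proved that the zeros of the characteristic polynomial $\chi_A(z)=\det(z-A)$ of a complex Gaussian matrix are exponentially ill-conditioned when errors in the coefficients are measured \emph{normwise}. They also met a puzzle. Floating point arithmetic makes \emph{componentwise} errors, and in their simulations the componentwise condition number appeared to grow at most linearly. To reconcile this with experience, they suggested that algorithms for $\chi_A$ fail to deliver its coefficients with small relative error, and they noted the lack of bounds for that error. For La Budde's method, Rehman and Ipsen~\cite{RI} give running error bounds, but report that these do not predict the accuracy they observe.

We resolve the puzzle in the opposite direction. \emph{For random matrices with independent, centered, suitably regular entries, the coefficients are computed accurately and they determine the eigenvalues accurately.} We then identify what goes wrong in the classical examples.

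Some definitions are needed. For a polynomial $f=\sum a_kz^k$ and $r>0$ put $\|f\|_r=\sum|a_k|r^k$. The componentwise condition number of a simple zero $\zeta\ne0$ is
$$
 \Cw(f,\zeta)=\frac{\|f\|_{|\zeta|}}{|\zeta|\,|f'(\zeta)|}
$$
(see~\cite{Gau} and~\cite[\S4.1]{BCR}), and $\Cm(f)$ is its maximum over the zeros of~$f$. Multiplying $A$ by a nonzero scalar does not change $\Cm(\chi_A)$.

The method we study has three steps.
\begin{enumerate}
\item Reduce $A$ to an upper Hessenberg matrix $H=(h_{jm})$ by Householder reflections.
\item With $\beta_j=h_{j+1,j}$ and $p_0=1$, compute the coefficients of
\begin{equation}\label{eq:budde}
 p_m=z\,p_{m-1}-\sum_{j=1}^m h_{jm}\,\beta_j\cdots\beta_{m-1}\,p_{j-1},\qquad m=1,\dots,n .
\end{equation}
In exact arithmetic $p_n=\chi_A$.
\item Find the zeros of the result.
\end{enumerate}
Steps 1 and 2 are La Budde's method and take $O(n^3)$ operations. We run them in the standard floating point model with unit roundoff $u$, without overflow or underflow~\cite{Higham}, and call the output $\hat\chi=\sum\hat a_kz^k$. We do not fix a root finder for Step~3. By \emph{computed eigenvalues} we mean the zeros of any polynomial whose coefficients differ from those of $\hat\chi$ by relative amounts at most~$u$. A root finder with componentwise backward error $n^{O(1)}u$ is covered by enlarging~$u$.

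We call a random matrix \emph{$K$-regular} if its entries are independent and each entry $x$ satisfies the following: $\E x=0$, $\E|x|^2=1$, $\E|x|^8\le K$, the parts $\Re x$ and $\Im x$ are independent, and $\Re x$ has a density bounded by~$K$. Real matrices are allowed, and the entries need not have the same law. Throughout, $n\ge2$ and $0<\varepsilon<1$. The letter $C$ denotes constants depending only on $K$, and $c$ denotes absolute constants.

Our main result is the following.

\begin{theorem}\label{th:main}
Let $A\in\C^{n\times n}$ be $K$-regular, with $\chi_A=\sum a_kz^k$ and eigenvalues $\lambda_1,\dots,\lambda_n$, and put $t=n/\varepsilon$. With probability at least $1-\varepsilon$ we have $\Cm(\chi_A)\le t^C$ and, for every $u\le t^{-C}$,
$$
 |\hat a_k-a_k|\le t^Cu\,|a_k|\quad(0\le k\le n),\qquad
 |\hat\lambda_i-\lambda_i|\le t^Cu\,|\lambda_i|\quad(1\le i\le n),
$$
where the $\hat\lambda_i$ are the computed eigenvalues, suitably numbered.
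\end{theorem}

Thus $b+O(\log(n/\varepsilon))$ bits of precision give all the eigenvalues to $b$ correct bits.

In the Gaussian case the condition estimate can be made explicit. Let $\Cw_2(f,\zeta)$ be defined like $\Cw(f,\zeta)$, with the numerator $(\sum|a_k|^2|\zeta|^{2k})^{1/2}$.

\begin{theorem}\label{th:gauss}
If the entries of $A\in\C^{n\times n}$ are independent standard complex Gaussians, then
$$
 \E\,\frac1n\sum_{i=1}^n\Cw_2(\chi_A,\lambda_i)^2=2
 \qquad\text{and}\qquad \E\,\Cm(\chi_A)\le 5\,n^{3/4}.
$$
\end{theorem}

The second statement confirms the sublinear growth suggested by the simulations in~\cite{BCR}. The first should be compared with~\cite[Thm.~2]{BCR}, where the same average of the normwise condition number is shown to be at least $(n-1)!\,2^n$.

The reason for this good behavior appears when we pass to a smoothed analysis. Let $A=B+X$ with $B$ fixed and $X$ $K$-regular. By scale invariance this covers noise of any size. Define
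\begin{equation}\label{eq:F}
 F(z)^2=\int_0^\infty e^{-s}\det\big((z-B)(z-B)^*+s\big)\,ds,
 \qquad \Omega(z)=\max_{|w|=|z|}\frac{F(w)}{F(z)} .
\end{equation}
We will see that $F(z)^2=\E|\chi_A(z)|^2$. The deterministic function $\Omega\ge1$ measures how far $F$ is from being radial.

\begin{theorem}\label{th:smooth}
Let $B\in\C^{n\times n}$ be arbitrary, let $X$ be $K$-regular, and put $A=B+X$ and $t=(n+\|B\|)/\varepsilon$. With probability at least $1-\varepsilon$ the following hold.
\begin{enumerate}
\item[(a)] Every eigenvalue $\lambda$ of $A$ satisfies
$\ t^{-C}\,\Omega(\lambda)\le\Cw(\chi_A,\lambda)\le t^C\,\Omega(\lambda)$.
\item[(b)] Let $\Omega_A=\max_i\Omega(\lambda_i)$. If $u\le(t\,\Omega_A)^{-C}$, then the computed eigenvalues have relative errors at most $(t\,\Omega_A)^Cu$.
\end{enumerate}
\end{theorem}

For $B=0$ the function $F$ is radial and $\Omega=1$. Our last main result shows that some such symmetry is necessary.

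\begin{theorem}\label{th:dich}
\begin{enumerate}
\item[(a)] If $A\in\C^{n\times n}$ has simple nonzero eigenvalues and spectral radius $\varrho$, then for all $m\ge1$
$$
 \Cm(\chi_A)\ \ge\ \frac1{16n^2}\exp\frac{|\tr A^m|}{2m\varrho^m}.
$$
\item[(b)] Let $A_n\in\C^{n\times n}$ have simple nonzero eigenvalues whose empirical distributions converge weakly to a probability measure $\mu$. If $\mu$ is not invariant under rotations about $0$, then $\liminf\frac1n\ln\Cm(\chi_{A_n})>0$.
\item[(c)] Let $A_n=B_n+X_n$, with $B_n$ deterministic, $\|B_n\|=O(\sqrt n)$, and $X_n$ $K$-regular. Suppose that the empirical eigenvalue distribution of $A_n/\sqrt n$ converges in probability to a nonrandom probability measure $\mu$. Then $\frac1n\ln\Cm(\chi_{A_n})\to0$ in probability if and only if $\mu$ is rotation invariant.
\end{enumerate}
\end{theorem}

For a Hermitian matrix, part (a) with $m=2$ gives the exponent $\|A\|_F^2/(4\|A\|^2)$. For Wilkinson's polynomial, with zeros $1,\dots,n$, the choice $m=1$ gives the exponent $(n+1)/4$. The textbook warning is therefore right for these inputs, and the cause is the uneven angular distribution of their zeros.

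The proofs rest on two results that may be of use elsewhere. Theorem~\ref{th:minors} says that any linear combination of minors of a $K$-regular matrix is, with high probability, within a polynomial factor of its root mean square. General inequalities for polynomials of degree $n$, such as that of Carbery and Wright~\cite{CW}, lose a factor at least exponential in $n$. Much finer results are known for $\det X$~\cite{NV} and for $\chi_X(z)$ with $z$ in the bulk of the spectrum~\cite{Lam,CL}. What we need is a bound valid for all $z$, for all shifts $B$, and for individual coefficients. Theorem~\ref{th:round} is a deterministic a priori error bound for La Budde's method, polynomial in $\Cm(\chi_A)$ and in natural parameters of the eigenproblem.

Other eigenvalue algorithms are known to work in logarithmic precision; see Colbrook~\cite{Col} for general matrices. Our subject is the classical method itself.

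Section~\ref{sec:prelim} contains the preliminaries and Section~\ref{sec:proofs} the proofs of the main results. Section~\ref{sec:remarks} discusses their scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Condition of univariate polynomials}

The norm $\|\cdot\|_r$ is submultiplicative and nondecreasing in $r$. If $\deg g\le n$ and $r'\ge r$, then
$$
 \max_{|z|=r}|g(z)|\le\|g\|_r\le(n+1)\max_{|z|=r}|g(z)|,\qquad
 \|g\|_{r'}\le(r'/r)^n\|g\|_r .
$$
In this subsection $f=\sum a_kz^k$ has degree $n$ and simple nonzero zeros $\lambda_1,\dots,\lambda_n$, and $f_i=f/(z-\lambda_i)$. Since $|\lambda_if'(\lambda_i)|\le n\|f\|_{|\lambda_i|}$, we have $\Cm(f)\ge1/n$.

Part (a) of the next lemma is the estimate behind composite deflation~\cite{PW}. Part (c) is an inclusion for pseudozero sets, in the sense of~\cite{TT}.

\begin{lemma}\label{le:poly}
Let $r>0$.
\begin{enumerate}
\item[(a)] $\|f_i\|_r\le n\|f\|_r/|\lambda_i|$.
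\item[(b)] If $\deg g<n$, then
$\displaystyle\|g\|_r\le n\|f\|_r\sum_i\frac{|g(\lambda_i)|}{|\lambda_if'(\lambda_i)|}$.
\item[(c)] If $|z|=r$ and $f(z)\neq0$, then
$\displaystyle\frac{\|f\|_r}{|f(z)|}\le1+2\,\Cm(f)\sum_i\frac{|\lambda_i|}{|z-\lambda_i|}$.
\end{enumerate}
\end{lemma}

\begin{proof}
The coefficient of $z^k$ in $f_i$ is
$\sum_{l>k}a_l\lambda_i^{l-k-1}=-\sum_{l\le k}a_l\lambda_i^{l-k-1}$.
Use the first form if $|\lambda_i|\le r$ and the second otherwise. After multiplication by $r^k$, each term has modulus at most $|a_l|r^l/|\lambda_i|$. This gives (a). Part (b) follows from (a) and Lagrange's formula $g=\sum_ig(\lambda_i)f_i/f'(\lambda_i)$.

For (c), apply Lagrange's formula to $a_kz^k$ for each $k<n$ and add absolute values:
$$
 \sum_{k<n}|a_k|r^k\le|f(z)|\sum_i\frac{\|f\|_{|\lambda_i|}}{|f'(\lambda_i)|\,|z-\lambda_i|}.
$$
It remains to note that $|a_n|r^n\le|f(z)|+\sum_{k<n}|a_k|r^k$.
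\end{proof}

For $m\ge1$ and $r>0$, let $\omega_{m,r}(z)$ equal $(z/r)^m$ when $|z|\le r$ and $(r/\bar z)^m$ when $|z|\ge r$. The next proof follows the Fourier approach to the Erd\H{o}s--Tur\'an theorem on the angular distribution of zeros~\cite{Sound}.

\begin{proposition}\label{pr:lower}
We have $\big|\sum_i\omega_{m,r}(\lambda_i)\big|\le2m\ln\big(16n^2\,\Cm(f)\big)$.
\end{proposition}

\begin{proof}
Put $D(\theta)=\ln(\|f\|_r/|f(re^{i\theta})|)\ge0$, and let $\langle\cdot\rangle$ denote the mean over $\theta$. Expanding $\ln|re^{i\theta}-\lambda|$ in a Fourier series gives
$\langle De^{im\theta}\rangle=\frac1{2m}\sum_j\omega_{m,r}(\lambda_j)$.
As $D\ge0$, it suffices to bound $\langle D\rangle$. We have $|re^{i\theta}-\lambda|\ge|\lambda|\,|\sin(\theta-\arg\lambda)|$ and $\langle|\sin\theta|^{-1/2}\rangle<2$. Lemma~\ref{le:poly}(c) and the subadditivity of the square root now yield
$$
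 \langle e^{D/2}\rangle\le1+2n\sqrt{2\,\Cm(f)}\le4n\sqrt{\Cm(f)} .
$$
Jensen's inequality finishes the proof.
\end{proof}

\subsection{Linear combinations of minors}

We use two published facts about a $K$-regular vector $x\in\C^n$. First, if independent real variables $\xi_j$ have densities bounded by $K$ and $\sum w_j^2=1$ with $w_j\in\R$, then $\sum w_j\xi_j$ has a density bounded by $\sqrt2K$~\cite[Thm.~1.2]{RV}. For $w\in\C^n$, one of $\Re w$, $\Im w$ has norm at least $\|w\|/\sqrt2$. Conditioning on $\Im x$ we get, for $w\ne0$ and $a\in\C$,
\begin{equation}\label{eq:ball}
 \Prob\{|w^Tx+a|\le s\}\le4Ks/\|w\| .
\end{equation}
Second, by~\cite[Lemma~B.26]{BS}, every fixed matrix $Q$ satisfies
\begin{equation}\label{eq:quad}
 \E|x^*Qx-\tr Q|^4\le C\|Q\|_F^4 .
\end{equation}

\begin{lemma}\label{le:step}
Let $L\in\C^{N\times n}$ and $v\in\C^N$ satisfy $\|L\|_F^2+\|v\|^2=1$ and $\|L\|^2\le1/m$, where $m\ge1$. Then $Y=\|Lx+v\|^2$ satisfies $\E Y^{-1/8}\le1+C/m$.
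\end{lemma}

\begin{proof}
We first show that $\E Y^{-1/4}\le C$. Suppose $\|w\|^2+|a|^2=1$ and $s\le1/4$. The probability in~\eqref{eq:ball} is also at most $4\|w\|^2$. This is trivial if $\|w\|\ge1/2$, and follows from Chebyshev's inequality otherwise. Combining the two bounds, the probability is at most $4(Ks)^{2/3}$. Integrating and using homogeneity,
$$
 \E|w^Tx+a|^{-1/2}\le C(\|w\|^2+|a|^2)^{-1/4}
$$
for all $w$ and $a$. Let $g\in\C^N$ be an independent complex Gaussian vector with identity covariance, so that $\E_g|g^*y|^{-1/2}=\Gamma(\frac34)\|y\|^{-1/2}$. Then
$$
 \Gamma(\tfrac34)\,\E Y^{-1/4}=\E|g^*(Lx+v)|^{-1/2}
 \le C\,\E\big(g^*(LL^*+vv^*)g\big)^{-1/4}\le C\,\Gamma(\tfrac34).
$$
The last step is Jensen's inequality. Indeed, $LL^*+vv^*$ has trace one, so the quadratic form is a convex combination of standard exponential variables.

Next put $Q=L^*L$. We have $Y-1=(x^*Qx-\tr Q)+2\Re(v^*Lx)$, where $\|Q\|_F^2\le\|Q\|\tr Q\le1/m$ and $\|L^*v\|^2\le1/m$. Hence $\E Y=1$ and, by~\eqref{eq:quad} and a direct expansion of the linear term, $\E(Y-1)^4\le C/m^2$. For all $y>0$,
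$$
 y^{-1/8}\le1-\tfrac18(y-1)+c\,(y-1)^2+y^{-1/8}\mathbf 1_{y<1/2}.
$$
Take expectations at $y=Y$. The quadratic term contributes at most $C/m$. The last term contributes at most $(\E Y^{-1/4})^{1/2}\,\Prob\{Y<\frac12\}^{1/2}\le C/m$.
\end{proof}

\begin{theorem}\label{th:minors}
Let $X\in\C^{m\times n}$ be $K$-regular. Let $P\ne0$ be a linear combination, with complex coefficients, of minors of $X$ of any orders, the empty minor $1$ included. Then
$$
 \E|P|^{-1/4}\le(m+1)^C\,\|P\|_{L^2}^{-1/4}.
$$
In particular, $\Prob\{|P|\le\delta\|P\|_{L^2}\}\le(m+1)^C\delta^{1/4}$ for all $\delta>0$.
\end{theorem}

Exposing a determinant row by row is standard. Here the order is chosen adaptively, and at each stage we expose a row of small influence. Such a row exists because of the Pauli bound on one-particle density matrices of antisymmetric tensors~\cite{Coleman}, whose short proof we include.

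\begin{proof}
Substituting a fixed vector $y$ for row $j$ turns $P$ into $L_jy+v_j$. This is an element of the finite-dimensional Hilbert space spanned, in $L^2$, by the minors of the other rows. Products of distinct entries of $X$ are orthonormal, so $\|L_j\|_F^2+\|v_j\|^2=\|P\|_{L^2}^2$. We claim that the operator norms satisfy
\begin{equation}\label{eq:pauli}
 \sum_{j=1}^m\|L_j\|^2\le\|P\|_{L^2}^2 .
\end{equation}
Write $P=\sum_IP_I$, where $P_I$ collects the minors with row set $I$. For $I=\{i_1,\dots,i_s\}$ with $s\ge1$,
$$
 P_I=\sum_{k_1,\dots,k_s}\tau_{k_1\dots k_s}\,x_{i_1k_1}\cdots x_{i_sk_s},
$$
where $\tau$ is an antisymmetric tensor with Euclidean norm $\|\tau\|=\|P_I\|_{L^2}$. Substituting a unit vector $y$ for one of these rows contracts one index of $\tau$ with $y$.

This contraction has squared norm at most $\|\tau\|^2/s$. To see it, apply one unitary map to all indices to reduce to $y=e_1$. The $s$ sums $\sum_{k:\,k_p=1}|\tau_k|^2$, for $p=1,\dots,s$, are equal. They add up to at most $\|\tau\|^2$, because $\tau$ vanishes when an index is repeated.

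The contributions of different sets $I\ni j$ to $L_jy$ are orthogonal. Therefore $\|L_j\|^2\le\sum_{I\ni j}\|P_I\|_{L^2}^2/|I|$, and summing over $j$ proves~\eqref{eq:pauli}.

Let $\gamma_m$ be the best constant in the asserted inequality for $m$ rows, so that $\gamma_0=1$. Normalize $\|P\|_{L^2}=1$ and use~\eqref{eq:pauli} to choose $j$ with $\|L_j\|^2\le1/m$. Conditioning on row $j$, which we denote by $x$, and applying Lemma~\ref{le:step}, we obtain
$$
 \E|P|^{-1/4}\le\gamma_{m-1}\,\E\|L_jx+v_j\|^{-1/4}\le\gamma_{m-1}(1+C/m).
$$
We may assume $C\ge1$, and then $\gamma_m\le\prod_{l\le m}(1+1/l)^C=(m+1)^C$.
\end{proof}

\subsection{Some bounds on eigenvalues and eigenvectors}

Let $A$ have simple eigenvalues $\lambda_i$, with spectral projectors $\Pi_i$. Put
$$
 \kappa(A)=\max_{i\ne j}\Big\{\,n,\ \|\Pi_i\|,\ \frac{\|A\|}{|\lambda_i|},\
 \frac{\|A\|}{|\lambda_i-\lambda_j|},\ \frac{\|\Pi_i\|}{\|\Pi_ie_1\|}\Big\}.
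$$
The last ratio is the reciprocal of the modulus of the first coordinate of a unit left eigenvector. It appears because the Householder reduction fixes $e_1$.

Polynomial bounds on gaps and projectors under continuous perturbations are known~\cite{BGKS,JSS}. As we do not care about exponents, we can give a short proof under our hypotheses.

\begin{proposition}\label{pr:spec}
Let $A=B+X$ and $t$ be as in Theorem~\ref{th:smooth}. With probability at least $1-\varepsilon$ the eigenvalues are simple and
$$
 \|A\|\le t^C,\qquad|\lambda_i|\ge t^{-C},\qquad|\lambda_i-\lambda_j|\ge t^{-C}\ \ (i\neq j),\qquad\kappa(A)\le t^C .
$$
\end{proposition}

\begin{proof}
Since $t\ge2$, dividing $\varepsilon$ by a constant only changes $C$. So we may discard a bounded number of events of probability $O(\varepsilon)$. The eigenvalues are almost surely simple, because the discriminant does not vanish identically on any translate of $\R^{n\times n}$.

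\emph{Norms.} By Markov's inequality we may assume $\|A\|\le R:=\|B\|+n/\sqrt\varepsilon$. We have $\|A^{-1}\|_F^2=\sum_jd_j^{-2}$, where $d_j$ is the distance from row $j$ to the span of the other rows. By~\eqref{eq:ball}, $\Prob\{d_j\le s\}\le4Ks$. So we may assume $|\lambda_i|\ge t^{-C}$.

\emph{Projectors.} Fix $j,k$ and condition on everything except $s=\Re x_{jk}$. Then $\chi_A=g-sh$, where $g$ and $h=\adj(z-A)_{kj}$ do not depend on $s$, and $\deg h<\deg g=n$. A simple eigenvalue moves with velocity
$$
 \frac{d\lambda_i}{ds}=\frac{h(\lambda_i)}{\chi_A'(\lambda_i)}=(\Pi_i)_{kj}.
$$
Assume $h\ne0$, as otherwise all velocities vanish. Wherever the velocity is nonzero, $s=g(\lambda_i)/h(\lambda_i)$ is determined by $\lambda_i$. The moving eigenvalues thus pass at most once through each such point, and they stay on the real algebraic curve $\Im(g\bar h)=0$. This is a proper curve, since $g/h$ is not constant. Almost every horizontal or vertical line meets it in fewer than $2n$ points, so its length in the disc $|z|\le R$ is at most $8nR$. The density of $s$ is at most $K$, whence
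$$
 \E\sum_{|\lambda_i|\le R}|(\Pi_i)_{kj}|\le8KnR .
$$
Summing over $j,k$, we may assume $\|\Pi_i\|\le t^C$ for all $i$.

\emph{Gaps.} Every two-dimensional subspace of $\C^n$ has a basis $w,w'$, with entries of modulus at most one, such that $(w_j,w_k)=(1,0)$ and $(w'_j,w'_k)=(0,1)$ for some $j\ne k$. (Choose a $2\times2$ minor of maximal modulus and use Cramer's rule.)

Fix $z$ and suppose that the second smallest singular value of $M=z-A$ satisfies $\sigma_{n-1}(M)\le s$. Take such a basis of a plane on which $\|w^TM\|\le s\|w\|$. It shows that two rows $M_j,M_k$ lie within $\sqrt n\,s$ of the span $V$ of the remaining rows.

Now fix $j,k$ and condition on those remaining rows. Take such a basis $v,v'$, with distinguished coordinates $a,b$, of a plane annihilating $V$. Then $|M_jv|\le ns$ and $|M_jv'|\le ns$. Given the rest of the row, these two inequalities confine $\Re x_{ja}$ and $\Re x_{jb}$ to intervals of length $2ns$. The same holds independently for row $k$. Therefore
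$$
 \Prob\{\sigma_{n-1}(z-A)\le s\}\le n^2(2Kns)^4 .
$$
The disc $|z|\le R$ has an $(s/2)$-net of $O(R^2/s^2)$ points, and $\sigma_{n-1}(z-A)$ is $1$-Lipschitz in $z$. So we may assume $\sigma_{n-1}(z-A)\ge t^{-C}$ on the whole disc. The matrix $A-\lambda_i-(\lambda_j-\lambda_i)\Pi_j$ has rank at most $n-2$. Hence $|\lambda_i-\lambda_j|\,\|\Pi_j\|\ge t^{-C}$, which bounds the gaps.

\emph{First coordinates.} Write $A=\left(\begin{smallmatrix}a&p^T\\q&A'\end{smallmatrix}\right)$. We may assume that the bounds on gaps and projectors hold for $A'$ too. Let $\mu_l$, $\Pi_l'$ and $y_l$ be its eigenvalues, its projectors and its unit left eigenvectors, written as rows. These are independent of $q$, so by~\eqref{eq:ball} we may assume $|y_lq|\ge t^{-C}$ for all $l$.

Let $(y_0,y)$ be a unit left eigenvector of $A$ with eigenvalue $\lambda$. Then
$$
 yq=y_0(\lambda-a),\qquad y(A'-\lambda)=-y_0\,p^T .
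$$
Let $\mu_1$ be the eigenvalue of $A'$ nearest to $\lambda$. For $l\ne1$ we have $|\mu_l-\lambda|\ge t^{-C}$ and $y\Pi_l'=-y_0p^T\Pi_l'/(\mu_l-\lambda)$. Hence $y=\theta y_1+y''$ with $\|y''\|\le t^C|y_0|$. The first equation now gives $|\theta|\,|y_1q|\le t^C|y_0|$, so $|\theta|\le t^C|y_0|$. We conclude that $1\le|y_0|+\|y\|\le t^C|y_0|$.
\end{proof}

\section{Proofs of the Main Results}\label{sec:proofs}

\subsection{Rounding errors}

\begin{theorem}\label{th:round}
There is an absolute constant $c$ with the following property. Let $A\in\C^{n\times n}$ have simple eigenvalues and $\kappa(A)<\infty$, and put $T=\max\{\kappa(A),\Cm(\chi_A)\}$. If $u\le T^{-c}$, then
$$
 \|\hat\chi-\chi_A\|_r\le T^cu\,\|\chi_A\|_r\qquad\text{for all }r>0,
$$
and the computed eigenvalues can be numbered so that $|\hat\lambda_i-\lambda_i|\le T^cu|\lambda_i|$.
\end{theorem}

A rounding error in~\eqref{eq:budde} is proportional to the coefficients of the characteristic polynomial of a leading block of $H$. It reaches the output multiplied by the characteristic polynomial of a trailing block. The product of these two polynomials, with the subdiagonal entries that link the blocks, is an entry of $\adj(z-H)$, and is under control. The danger is that this product is small only through cancellation, as Givens feared. Inequality~\eqref{eq:key} below excludes this.

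\begin{proof}
Write $x\lesssim y$ for $x\le T^cy$ with an absolute constant $c$. As $T\ge n\ge2$, this absorbs constants and powers of $n$. The error bounds we start from are homogeneous, so we may assume $\|A\|=1$. We take $u$ below a sufficiently large negative power of $T$.

\emph{Step 1: the reduction.} The computed Hessenberg matrix is $H=Q^*(A+E)Q$, with $Q$ unitary and $\|E\|\le cn^2u\|A\|_F\lesssim u$~\cite[\S6.6]{Wilk65}, \cite[Ch.~19]{Higham}. The reflections act on the coordinates $2,\dots,n$, so $Qe_1=e_1$. Rounding of the input can be included in $E$.

On the circle $|z-\lambda_i|=1/(2T)$ we have $\|(z-A)^{-1}\|\le2T^3$. By a Neumann series, the resolvents of $A$ and $A+E$ differ there by $\lesssim u$. Integrating over these circles shows that $A+E$ has simple eigenvalues $\tilde\lambda_i$ and projectors $\tilde\Pi_i$ with $|\tilde\lambda_i-\lambda_i|\lesssim u$ and $\|\tilde\Pi_i-\Pi_i\|\lesssim u$. Thus $\|H\|\le2$ and $\kappa(H)=\kappa(A+E)\le2T$.

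The polynomial $\chi_H-\chi_A$ has degree less than $n$. Its value at $\lambda_i$ is $\prod_j(\lambda_i-\tilde\lambda_j)$, of modulus $\lesssim u|\chi_A'(\lambda_i)|$. By Lemma~\ref{le:poly}(b),
\begin{equation}\label{eq:hess}
 \|\chi_H-\chi_A\|_r\lesssim u\|\chi_A\|_r\qquad(r>0).
\end{equation}
Moreover $|\tilde\lambda_i\chi_H'(\tilde\lambda_i)|\ge\frac14|\lambda_i\chi_A'(\lambda_i)|$ and $\|\chi_H\|_{|\tilde\lambda_i|}\le4\|\chi_A\|_{|\lambda_i|}$. Hence $\Cm(\chi_H)\le16T$.

In Steps 2 to 4, $\lambda_i$ and $\Pi_i$ refer to $H$, and we write $f=\chi_H$ and $S(r)=\|f\|_r$.

\emph{Step 2: no cancellation.} No $\beta_j$ is zero, for otherwise $H$ would have a left eigenvector with first coordinate zero. Put $b_j=\beta_1\cdots\beta_j$, $b_0=1$, and $\phi_j=p_j/b_j$ for $0\le j<n$. For the row vector $\phi=(\phi_0,\dots,\phi_{n-1})$, recurrence~\eqref{eq:budde} reads
$$
 \phi(z)\,(z-H)=\frac{f(z)}{b_{n-1}}\,e_n^T .
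$$
So $\phi(\lambda_i)$ is a left eigenvector with first coordinate $1$, and $|\phi_j(\lambda_i)|\le2T$.

Let $G(z)=\adj(z-H)=\sum_i\Pi_if_i(z)$. By Lemma~\ref{le:poly}(a), all its entries satisfy
\begin{equation}\label{eq:adj}
 \|G_{mj}\|_r\lesssim S(r)\qquad(r>0).
\end{equation}
Put $\psi_m=G_{m1}$. Let $q_m$ be the characteristic polynomial of the trailing block of $H$ of order $n-m$, with $q_n=1$. The cofactors on and below the diagonal of $G$ are block triangular determinants, and
\begin{equation}\label{eq:cof}
 \psi_m=b_{m-1}q_m,\qquad G_{m,j+1}=\phi_j\psi_m\quad(0\le j<m).
\end{equation}
We claim that
\begin{equation}\label{eq:key}
 \|\phi_j\|_r\,\|\psi_m\|_r\lesssim S(r)\qquad(0\le j<m\le n,\ r>0).
\end{equation}
Let $\gamma z^k$ be one of the monomials of $\psi_m$ and put $g=\gamma z^k\phi_j$. Then $\deg g\le n-m+j<n$. By~\eqref{eq:adj},
$$
 |g(\lambda_i)|\le2T\,\|\psi_m\|_{|\lambda_i|}\lesssim S(|\lambda_i|)=\Cw(f,\lambda_i)\,|\lambda_if'(\lambda_i)| .
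$$
Lemma~\ref{le:poly}(b) gives $|\gamma|r^k\|\phi_j\|_r=\|g\|_r\lesssim S(r)$. Summing over the monomials proves~\eqref{eq:key}.

\emph{Step 3: propagation of errors.} The computed polynomials $\hat p_m$ satisfy~\eqref{eq:budde} with an extra term $\epsilon_m$ on the right. Each computed coefficient is a sum of $O(n)$ products of $O(n)$ numbers. Hence~\cite[Ch.~3]{Higham}
$$
 \|\epsilon_m\|_r\le cnu\Big(r\|\hat p_{m-1}\|_r+\sum_{j\le m}|h_{jm}|\,\Big|\frac{b_{m-1}}{b_{j-1}}\Big|\,\|\hat p_{j-1}\|_r\Big).
$$
Put $\hat\phi_j=\hat p_j/b_j$ and $\eta_m=\epsilon_m/b_{m-1}$. Then
\begin{equation}\label{eq:eta}
 \|\eta_m\|_r\lesssim u\max_{j<m}\|\hat\phi_j\|_r\qquad(r\le4n),
\end{equation}
and $\hat\phi\,(z-H)=(\hat\chi/b_{n-1})e_n^T-(\eta_1,\dots,\eta_n)$. Multiplying by $Ge_{j+1}$ and using $G_{n,j+1}=b_{n-1}\phi_j$, we get
$f\hat\phi_j=\hat\chi\phi_j-\sum_m\eta_mG_{m,j+1}$.
The case $j=0$ is the first identity below. Substituting it in the general case and using~\eqref{eq:cof} gives the second:
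\begin{equation}\label{eq:prop}
 \hat\chi-f=\sum_{m=1}^n\eta_m\psi_m,\qquad
 f\,(\hat\phi_j-\phi_j)=\sum_{m=1}^{j}\eta_m\,(\psi_m\phi_j-G_{m,j+1}).
\end{equation}

\emph{Step 4: the error in the coefficients.} Call $r$ \emph{good} if $|\ln(r/|\lambda_i|)|\ge1/(4n^2)$ for all $i$. Fix a good $r\le4n$. On $|z|=r$ we have $|\lambda_i|/|z-\lambda_i|\le8n^2$, so Lemma~\ref{le:poly}(c) gives $S(r)\lesssim|f(z)|$ there. Put $w_m=\max_{j<m}\|\phi_j\|_r$. By~\eqref{eq:key}, $w_m\|\psi_m\|_r\lesssim S(r)$.

We show by induction that $\|\hat\phi_j\|_r\le2w_{j+1}$ for $0\le j<n$. This is clear for $j=0$. If it holds for the indices below $j$, then~\eqref{eq:eta} gives $\|\eta_m\|_r\lesssim uw_m$ for $m\le j$. By~\eqref{eq:adj} and~\eqref{eq:prop},
$$
 \|f\,(\hat\phi_j-\phi_j)\|_r\lesssim u\sum_{m\le j}w_m\big(\|\psi_m\|_r\|\phi_j\|_r+S(r)\big)\lesssim u\,S(r)\,w_{j+1}.
$$
Dividing by $f$ on the circle $|z|=r$ yields $\|\hat\phi_j-\phi_j\|_r\lesssim uw_{j+1}$. The implied exponent does not depend on $j$, so the left side is at most $w_{j+1}$, and the induction is complete. The first identity in~\eqref{eq:prop} now gives
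\begin{equation}\label{eq:final}
 \|\hat\chi-f\|_r\lesssim u\sum_mw_m\|\psi_m\|_r\lesssim u\,S(r).
\end{equation}

Every interval $[r,e^{1/n}r]$ contains a good radius, and $S(e^{1/n}r)\le eS(r)$. So~\eqref{eq:final} holds for all $r\le2n$. For $r>2n$ we use $S(2n)\le(2n+2)^n$ to get
$$
 \|\hat\chi-f\|_r\le(r/2n)^n\|\hat\chi-f\|_{2n}\lesssim u\,r^n\le u\,S(r).
$$
Together with~\eqref{eq:hess}, this proves the first assertion.

\emph{Step 5: the zeros.} The computed eigenvalues are the zeros of a polynomial $\tilde f$ of degree $n$ with $\|\tilde f-\chi_A\|_r\le\delta\|\chi_A\|_r$ for all $r$, where $0<\delta\lesssim u$. Let $\lambda_i$ again be the eigenvalues of $A$. The discs $|z-\lambda_i|\le5T\delta|\lambda_i|$ are disjoint. On their boundaries,
$$
 |\chi_A(z)|\ge\tfrac12|z-\lambda_i|\,|\chi_A'(\lambda_i)|\ge\tfrac52\delta\|\chi_A\|_{|\lambda_i|}>\delta\|\chi_A\|_{|z|}\ge|\tilde f(z)-\chi_A(z)| .
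$$
By Rouch\'e's theorem each disc contains exactly one zero of $\tilde f$.
\end{proof}

\subsection{Random matrices}

\begin{proof}[Proof of Theorem~\ref{th:smooth}]
Put $M=z-B$. Then $\chi_A(z)$ is a sum of minors of $X$, each multiplied by plus or minus the complementary minor of $M$. Distinct minors of $X$ are orthogonal, and a minor of order $k$ has mean square $k!$. By the Cauchy--Binet formula, $\E|\chi_A(z)|^2$ is therefore obtained from the polynomial $\det(MM^*+s)$ by replacing $s^k$ with $k!$. This is $F(z)^2$.

The coefficients $a_k$ of $\chi_A$ are also linear combinations of minors of $X$. Put $\alpha_k=\|a_k\|_{L^2}$. The principal minors of order $n-k$ contribute $\binom nk(n-k)!$ to $\alpha_k^2$, so
\begin{equation}\label{eq:alpha}
 \alpha_k^2\ge n!/k!,\qquad\text{with equality if }B=0 .
\end{equation}
For $P=\chi_A(z)$, in the notation of~\eqref{eq:pauli}, we have $\chi_A'(z)=-\sum_jL_je_j$. Hence $\|\chi_A'(z)\|_{L^2}\le\sqrt n\,F(z)$, and
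\begin{equation}\label{eq:lip}
 \ln F\ \text{ is }\sqrt n\text{-Lipschitz on }\C .
\end{equation}

Write $x\approx y$ for $t^{-C}y\le x\le t^Cy$. We work on the event of Proposition~\ref{pr:spec}. Let $\mathcal D$ be a fixed disc of radius $t^C$ which, on that event, contains all points within distance one of the spectrum. By Theorem~\ref{th:minors}, Fubini's theorem and Markov's inequality, we may also assume
\begin{equation}\label{eq:events}
 |a_k|\approx\alpha_k\quad(0\le k\le n),\qquad
 \int_{\mathcal D}\Big(\frac{F}{|\chi_A|}\Big)^{1/4}+\int_{\mathcal D}\Big(\frac{|\chi_A|}{F}\Big)^{2}\le t^C .
\end{equation}
Cauchy's formula and Minkowski's inequality give
$\alpha_kr^k\le\max_{|w|=r}F(w)\le\sum_l\alpha_lr^l$.
Therefore
\begin{equation}\label{eq:num}
 \|\chi_A\|_r\approx\max_{|w|=r}F(w)\qquad\text{for all }r>0 .
\end{equation}

Let $\lambda$ be an eigenvalue, let $d$ be its distance to the other eigenvalues, and put $\rho=\min\{1,d\}/(2n)$. Then $\rho\approx1$. For $|z-\lambda|\le\rho$, the modulus $|\chi_A(z)|$ is within a factor $2$ of $|z-\lambda|\,|\chi_A'(\lambda)|$. By~\eqref{eq:lip}, $F(z)$ is within a factor $2$ of $F(\lambda)$. Restrict the integrals in~\eqref{eq:events} to this small disc. The first gives $F(\lambda)\le t^C|\chi_A'(\lambda)|$ and the second gives $|\chi_A'(\lambda)|\le t^CF(\lambda)$. Since $|\lambda|\approx1$, these two bounds and~\eqref{eq:num} prove (a).

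Part (b) follows from Theorem~\ref{th:round}, because $T\le t^C\Omega_A$ by (a) and Proposition~\ref{pr:spec}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:main}]
For $B=0$ the function $F$ in~\eqref{eq:F} is radial, so $\Omega=1$. Theorem~\ref{th:smooth} gives the statements on $\Cm(\chi_A)$ and on the eigenvalues.

For the coefficients, fix $k$ and take $r=\sqrt{k+1}$. By~\eqref{eq:alpha}, $\alpha_lr^l$ is largest at $l=k$. So~\eqref{eq:events} gives $\|\chi_A\|_r\le t^C|a_k|r^k$, and Theorem~\ref{th:round} yields
$$
 |\hat a_k-a_k|\,r^k\le\|\hat\chi-\chi_A\|_r\le t^Cu\,|a_k|\,r^k .\qedhere
$$
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:gauss}]
By scale invariance we may assume that the entries have variance one. The joint density of the eigenvalues is then~\cite{Gin}
$$
 \Big(\pi^n\prod_{k\le n}k!\Big)^{-1}e^{-\sum|\lambda_i|^2}\prod_{i<j}|\lambda_i-\lambda_j|^2 .
$$
As in the proof of~\cite[Thm.~2]{BCR}, we cancel $|\chi_A'(\lambda_n)|^2$ against the Vandermonde factor. For every nonnegative measurable function $\Psi$ this gives
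\begin{equation}\label{eq:palm}
 \E\sum_i\frac{\Psi(\chi_A,\lambda_i)}{|\chi_A'(\lambda_i)|^2}
 =\frac1{\pi(n-1)!}\int_\C e^{-|\lambda|^2}\,\E\,\Psi\big((z-\lambda)g,\lambda\big)\,d\lambda ,
\end{equation}
where $g=\sum g_kz^k$ is the characteristic polynomial of a Gaussian matrix of order $n-1$. The $g_k$ are orthogonal, with $\E|g_k|^2=(n-1)!/k!$.

Put $r=|\lambda|$. The coefficients of $(z-\lambda)g$ are $g_{k-1}-\lambda g_k$, and
$$
 r^{-2}\sum_k\E|g_{k-1}-\lambda g_k|^2r^{2k}=2\,(n-1)!\sum_{k<n}\frac{r^{2k}}{k!}.
$$
Inserting this in~\eqref{eq:palm} gives $\E\sum_i\Cw_2(\chi_A,\lambda_i)^2=2n$.

Next, $\|(z-\lambda)g\|_r\le2r\|g\|_r$ and $\E\|g\|_r^2\le(n-1)!\,(\sum_{k<n}r^k/\sqrt{k!})^2$. So~\eqref{eq:palm} gives
$$
 \E\sum_i\Cw(\chi_A,\lambda_i)^2\le4\sum_{0\le k,l<n}\frac{\Gamma(\frac{k+l}2+1)}{\sqrt{k!\,l!}}
 \le4\sum_{0\le k,l<n}e^{-(k-l)^2/(8n)} ,
$$
where we used $(\ln\Gamma)''\ge1/n$ on $[1,n]$. The right side is at most $4n(1+\sqrt{8\pi n})\le25\,n^{3/2}$. The bound on $\E\,\Cm(\chi_A)$ follows by the Cauchy--Schwarz inequality.
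\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:dich}]
Part (a) is Proposition~\ref{pr:lower} with $r=\varrho$.

The functions $\omega_{m,r}$ are bounded and continuous. So (b), and the necessity in (c), follow from Proposition~\ref{pr:lower} once we find $m,r$ with $\int\omega_{m,r}\,d\mu\ne0$. Suppose there are none. Let $\nu_m$ be the image under $z\mapsto\ln|z|$ of the complex measure $(z/|z|)^m\,d\mu$ on $\C\setminus\{0\}$. Then
$$
 0=\int\omega_{m,e^s}\,d\mu=\int e^{-m|s-s'|}\,d\nu_m(s')\qquad\text{for all }s\in\R .
$$
The Fourier transform of $e^{-m|s|}$ has no zeros, so $\nu_m=0$ for all $m\ge1$. This means that $\mu$ is rotation invariant.

For the sufficiency in (c), let $\mu$ be rotation invariant, and let $F_n,\Omega_n$ be the functions~\eqref{eq:F} for $B_n$. Put
$$
 U_n(z)=\frac1n\ln\frac{|\chi_{A_n}(\sqrt n\,z)|}{n^{n/2}},\qquad
 V_n(z)=\frac1n\ln\frac{F_n(\sqrt n\,z)}{n^{n/2}} .
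$$
Theorem~\ref{th:minors}, Jensen's inequality and the bound $|\ln y|\le4\ln(y^{-1/4}+y^2)$ give $\E|U_n(z)-V_n(z)|\le C(\ln n)/n$ for all $z$.

Independent centered entries with bounded fourth moments satisfy $\E\|X_n\|=O(\sqrt n)$~\cite{Lat}. So the spectral radius of $A_n/\sqrt n$ is bounded in probability. Consequently the logarithmic potentials $U_n$ converge to that of $\mu$ in $L^1_{\rm loc}$, in probability. The deterministic functions $V_n$ have the same limit, and it is radial. They are $1$-Lipschitz by~\eqref{eq:lip}, so they converge locally uniformly to a radial function. Thus $\frac1n\ln\Omega_n(\sqrt n\,z)\to0$ locally uniformly. Theorem~\ref{th:smooth}(a) with $\varepsilon=1/n$ completes the proof.
\end{proof}

\section{Additional remarks}\label{sec:remarks}

\subsection{Stopping criteria and entries with nonzero mean}

Iterative root finders commonly stop when the value given by Horner's rule falls to the level of its own rounding error, of order $nu\|\hat\chi\|_{|z|}$. Under the hypotheses of Theorem~\ref{th:round}, such a point satisfies $|\chi_A(z)|\le\delta\|\chi_A\|_{|z|}$ with $\delta\le T^cu$. If $\delta\le\frac12$, Lemma~\ref{le:poly}(c) then gives $|z-\lambda_i|\le4n\delta\,\Cm(\chi_A)|\lambda_i|$ for some $i$. So this criterion also certifies an accurate eigenvalue.

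A common nonzero mean of the entries does no harm. More generally, let $B$ have rank at most $k\le n/2$, and put $r=|z|$ and $R=r+\|B\|$. At least $n-2k$ singular values of $z-B$ equal $r$, and the others lie in $[0,R]$. So $F(z)^2$ lies between the integrals of $s^{2k}$ and of $(R^2+s)^{2k}$ against the measure $e^{-s}(r^2+s)^{n-2k}ds$. This measure is a positive combination of Gamma laws with integer shapes at most $n-2k+1$. Under each of them the first function has mean at least $1$ and the second has mean at most $(R^2+n)^{2k}$. Hence $\Omega(z)\le(R^2+n)^k$. By Theorem~\ref{th:smooth}, the method loses $O(\log n)$ digits in the eigenvalues, for instance, for independent entries uniform in $[0,1]$.

A shift behaves quite differently. If the entries of $X$ are identically distributed and $\tau\neq0$ is fixed, the rescaled spectrum of $X+\tau\sqrt n\,I$ fills a disc that is not centered at $0$. By Theorem~\ref{th:dich} its characteristic polynomial is exponentially ill-conditioned, although its eigenproblem is the same as that of $X$.

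\subsection{What is not proved}

Our results are compatible with those of~\cite{BCR}. A normwise perturbation may change every coefficient by $u|\det A|$, and Theorem~\ref{th:main} shows that the errors actually committed are of a different kind.

We have not optimized the exponents $C$ and $c$, and we make no claim for a fixed format such as double precision. Since $|\det A|$ is about $\sqrt{n!}$, a wide exponent range is needed for large $n$. The lower bounds of Theorem~\ref{th:dich} concern the condition number, that is, the worst rounding of the coefficients, and not the outcome of a particular run. We do not claim that the exponent $3/4$ in Theorem~\ref{th:gauss} is optimal.

Finally, the density assumption cannot simply be dropped from Theorem~\ref{th:minors}, as $P=x_{11}-x_{12}$ shows for random signs. Whether the conclusion of Theorem~\ref{th:main} about eigenvalues holds for random sign matrices, with probability tending to one, is left open.

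\end{document}
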